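# Exact risk bounds in a class of network models under local edge differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Qin (2022) estimate the vertex parameters of a class of network models from a Laplace-perturbed degree sequence. We ask how much can be gained from any other $\epsilon$-edge private protocol in which each vertex randomizes its own edges. We consider smooth models with a monotone mean, parameters drawn from a positive continuous density on a fixed compact interval, squared error loss, and $\epsilon\to0$ with $n\epsilon\to\infty$. For binary edges with any such link, and for the finite, Poisson and geometric weight models with unit changes protected, their estimator is asymptotically optimal among all one-round protocols, including the constant. When $\epsilon\sqrt n\to0$ and the weights are stochastically increasing integers, the optimal constant over any number of rounds solves a load-balancing problem, and interaction gains at most a factor of four. When $\epsilon\sqrt n\to\infty$ and arbitrary changes of a weight are protected, one round recovers exactly the information in the additive part of the score, while two rounds recover all the Fisher information. The gain can then be arbitrarily large.

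**AMS 2000 subject classifications:** Primary 62F12; secondary 62C20.

**Keywords and phrases:** Degree, Differential privacy, Efficiency, Lower bound, Network data.

## 1. INTRODUCTION

The edges of a social network often record confidential relations, and differential privacy [Dwork et al. (2006)] limits what a release can disclose about any one of them. A standard release is the degree sequence with independent Laplace noise. It needs no trusted curator, because each vertex can perturb and publish its own degree. It is thus a one-round protocol in the local model of edge privacy [Imola, Murakami and Chaudhuri (2021); Eden et al. (2023)].

Karwa and Slavković (2016) established consistency and asymptotic normality from this release in the $\beta$-model, and Fan, Zhang and Yan (2020) treated finite weights. Luo and Qin (2022) gave a unified treatment for the class of Yan, Qin and Wang (2016), in which the law of an edge depends on the sum of two vertex parameters. Two things may be lost in this class. The degrees need not be sufficient, and the noise need not be the smallest that privacy permits.

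The lower bounds we know of concern rates. For the $\beta$-model, Mandal and Nandy (2026) give a bound of order $n^{-1}+(n\epsilon)^{-2}$ when a curator holds the degrees. Cai, Chakraborty and Wang (2025) obtain optimal rates for paired comparisons. Chang et al. (2024) derive limit laws for a different local release, which perturbs every edge. Interaction is known to help in subgraph counting [Eden et al. (2023); Chen and Peng (2026)]. These results do not decide whether some other set of messages would estimate the vertex parameters better than the noisy degrees do.

In this paper we answer that question with exact constants, for local protocols, bounded parameters and $1/n\ll\epsilon\ll1$, under the conditions of Section 3. First, the estimator of Luo and Qin cannot be improved in one round for binary edges or for their three integer-valued models. This covers the window $\epsilon\asymp n^{-1/2}$, where both errors matter, and links for which the degrees are far from sufficient. Second, for integer weights and $\epsilon\ll n^{-1/2}$, we find the optimal risk over any number of rounds. Finally, for general weights and $\epsilon\gg n^{-1/2}$, we find the optimal risks with and without interaction. In both regimes two rounds are enough.

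The proofs draw on several earlier ideas. That messages of zero rate convey only marginal information is a principle of multiterminal inference [Amari (1989); Han and Amari (1998)]. Lemma 4 is a counterpart for privacy, and its reduction to independent sources is in the spirit of Hadar et al. (2019). Lemma 3 is the integration by parts behind the van Trees inequality [Gill and Levit (1995)]. Bounding a derivative in the parameter by means of privacy is the idea of the score attack [Cai, Wang and Zhang (2023)]. For a single count, the optimality of discrete Laplace noise is due to Ghosh, Roughgarden and Sundararajan (2012). Here the messages are arbitrary, and every edge is known to two vertices that must share its privacy budget.

Section 2 defines the protocols and the estimator. Section 3 states the results, Section 4 applies them to particular models, and Section 5 discusses what remains open. All proofs are in the Appendix.

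## 2. ESTIMATION FROM LOCALLY PRIVATE MESSAGES

Let $\{f_\theta:\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure $\nu$ on a Borel set $\Omega\subset\mathbb R$, where $\Theta$ is an open interval. Given $\alpha=(\alpha_1,\dots,\alpha_n)$, the weights $a_{ij}=a_{ji}$, $i<j$, are independent with densities $f_{\alpha_i+\alpha_j}$. Write $\mu(\theta)$ and $\sigma^2(\theta)$ for the mean and variance of $f_\theta$. The *row* of vertex $i$ is $(a_{ij})_{j\ne i}$, and its degree is $d_i=\sum_{j\neq i}a_{ij}$.

Fix a compact interval $K$ with $K+K\subset\Theta$, and a continuous positive density $p$ on $K$. The $\alpha_i$ are drawn independently from $p$.

### 2.1 Differential privacy

Two graphs are *arbitrary neighbors* if they differ in one weight. For integer weights, they are *unit neighbors* if in addition that weight changes by one. The two notions agree for binary edges. The degree sequence has the sensitivity 2 used by Luo and Qin (2022) under the second notion.

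**Definition 2.1.** In each round of a *local protocol*, every vertex publishes a message computed from its own row, the messages of earlier rounds and fresh independent randomness. Messages take values in standard Borel spaces. The protocol is *$\epsilon$-private* if the law $Q(\cdot\mid\mathbf A)$ of the whole transcript $Y$ satisfies
$$Q(\cdot\mid\mathbf A)\le e^{\epsilon}Q(\cdot\mid\mathbf A')$$
for all neighboring graphs $\mathbf A,\mathbf A'$.

Public coins may be allowed if privacy holds for each of their values. They do not lower the optimal average risk defined below, since we may fix their value.

### 2.2 Estimation

The risk of an estimator $\hat\alpha=\hat\alpha(Y)$ is
$$R(\hat\alpha)=\frac1n\sum_{i=1}^nE(\hat\alpha_i-\alpha_i)^2 .$$
Let $R_n^{(1)}$, $R_n^{(2)}$ and $R_n^{(\infty)}$ be its infimum over estimators and $\epsilon$-private protocols with one round, two rounds and any finite number of rounds. Here $\epsilon=\epsilon_n$, and the protocols and estimators may depend on $p$.

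Luo and Qin release $\tilde d_i=d_i+e_i$, where the $e_i$ are independent and $P(e_i=k)\propto e^{-\epsilon|k|/2}$ on $\mathbb Z$. They then solve
$$\tilde d_i=\sum_{j\ne i}\mu(x_i+x_j),\qquad i=1,\dots,n.\tag{2.1}$$
To have an estimator that always exists, fix a compact interval $K'$ containing $K$ in its interior, with $K'+K'\subset\Theta$. With $\Gamma'=\mu$, put
$$\tilde\alpha=\arg\min_{x\in (K')^n}\Big\{\sum_{i<j}\Gamma(x_i+x_j)-\sum_i\tilde d_ix_i\Big\}.\tag{2.2}$$
When $\mu'>0$, this is the solution of (2.1) whenever one lies in $(K')^n$. By Lemma 1, that happens with probability tending to one if $n\epsilon/\log n\to\infty$. We call $\tilde\alpha$ the *moment estimator*. It does not use $p$.

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

Let $s_\theta=\partial_\theta\log f_\theta$ and $I(\theta)=E_\theta s_\theta^2$. Integrals in $t$ and $b$ are over $K$, and $x_n\sim y_n$ means $x_n/y_n\to1$. Define
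$$D(t)=\int\mu'(t+b)p(b)\,db,\qquad v(t)=\int\sigma^2(t+b)p(b)\,db,\qquad \bar I(t)=\int I(t+b)p(b)\,db,$$
$$J(t)=\sup_g\frac{\big\{\int\partial_tE_{t+b}\,g(a)\;p(b)\,db\big\}^2}{\int\operatorname{Var}_{t+b}g(a)\;p(b)\,db}.\tag{3.1}$$
The supremum is over bounded measurable $g$ that are not $\nu$-a.e. constant. The three sampling constants are
$$V_0=\int\frac{v\,p}{D^2},\qquad V_1=\int\frac pJ,\qquad V_2=\int\frac p{\bar I}.$$
Under the conditions below, Lemma 4(i) gives $V_0\ge V_1\ge V_2$.

Let $\mathcal X$ be the set of measurable $x:K^2\to[0,1]$ with $x(t,b)+x(b,t)\le1$, and put
$$D_x(t)=\int x(t,b)\mu'(t+b)p(b)\,db.$$
The two noise constants are
$$N_1=8\int\frac p{D^2},\qquad N_2=\inf_{x\in\mathcal X}\,2\int\frac p{D_x^2}.\tag{3.2}$$

### 3.2 Main results

We use the following conditions.

**(C1)** For each $a\in\Omega$, $f_\theta(a)$ is positive and twice continuously differentiable in $\theta$. The quantities $I(\theta)$, $\int|\partial_\theta^2f_\theta|\,d\nu$ and $E_\theta|a|^q$, for every $q\ge1$, are locally bounded.

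**(C2)** The mean $\mu$ is twice continuously differentiable and $\mu'>0$.

**(C3)** $\Omega$ is $\{0,\dots,k_0\}$ or $\{0,1,\dots\}$, and $\nu$ is counting measure. The function $\tau_\theta(k)=\partial_\theta P_\theta(a>k)/f_\theta(k)$ is nonnegative and continuously differentiable in $\theta$, with $\tau_\theta(k)+|\partial_\theta\tau_\theta(k)|\le C(1+k)$ on $K+K$.

A decreasing mean is handled by changing the sign of $\theta$. For binary edges, all three conditions hold for every twice continuously differentiable link with $0<\mu<1$ and $\mu'>0$.

**Theorem 1 (Optimality in one round).** *Assume (C1)–(C3), unit neighbors, $\epsilon\to0$ and $n\epsilon\to\infty$. Then*
$$R(\tilde\alpha)\sim\frac{V_0}{n}+\frac{N_1}{n^2\epsilon^2}.\tag{3.3}$$
*Suppose in addition that one of the following holds:*

*(a) the edges are binary;*

*(b) $f_\theta(a)\propto h(a)e^{\theta a}$ for some function $h$;*

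*(c) $\epsilon\sqrt n\to0$.*

*Then $R_n^{(1)}\sim R(\tilde\alpha)$. In these cases $\tilde\alpha$ is also asymptotically minimax over $\alpha\in K^n$ among one-round protocols.*

**Remark 1.** The expansion behind (3.3) is uniform in $\alpha\in K^n$. Mandal and Nandy (2026) also state a lower bound of order $1/(n\epsilon^2)$ for locally perturbed degrees. As we read it, that statement is incompatible with (3.3) in the present range, and we do not use it.

**Theorem 2 (Interaction when the noise dominates).** *Assume (C1)–(C3), unit neighbors, $n\epsilon\to\infty$ and $\epsilon\sqrt n\to0$. Then*
$$R_n^{(2)}\sim R_n^{(\infty)}\sim\frac{N_2}{n^2\epsilon^2}.$$
*Moreover $N_1/4\le N_2\le N_1$, and $N_2=N_1$ if and only if $D$ is constant.*

**Remark 2.** In (3.2), $x(t,b)$ is the share of an edge's privacy budget given to the endpoint with parameter $t$. The problem is a continuous form of load balancing [Hajek (1990)]. Noisy degrees correspond to $x\equiv1/2$.

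**Theorem 3 (Interaction when the sampling error dominates).** *Assume (C1), (C2), arbitrary neighbors, $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. Then*
$$nR_n^{(1)}\to V_1,\qquad nR_n^{(2)}\to V_2,\qquad nR_n^{(\infty)}\to V_2 .$$
*The constant $V_2$ is optimal even without privacy. Furthermore, $V_1=V_2$ if and only if $f_\theta(a)\propto h(a)e^{\theta g(a)}$ for some $g,h$, for all $\theta\in K+K$ and $\nu$-a.e. $a$.*

**Remark 3.** The efficient score for $\alpha_i$ treats $a_{ij}$ according to $\alpha_j$. In one round, vertex $i$ does not know $\alpha_j$. The analyst learns $\alpha_j$ but cannot see $a_{ij}$. Theorem 3 shows that no choice of messages does better than sums $\sum_jg(a_{ij})$.

The condition $\epsilon\to0$ cannot be dropped from Theorem 1(a).

**Proposition 1.** *Consider binary edges under (C1) and (C2), with $\log\{\mu/(1-\mu)\}$ not affine on $K+K$. For every fixed $\epsilon>0$, $\limsup nR_n^{(1)}<V_0$.*

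## 4. APPLICATIONS

In this section, limits in the range $Q$ of the parameters are taken after the limit in $n$.

### 4.1 Finite, Poisson and geometric weights

The three integer-valued models of Luo and Qin (2022) have the form (b), after a change of sign in the geometric case. For finite weights, $\tau_\theta(k)=E_\theta[(a-\mu)1\{a>k\}]/f_\theta(k)\ge0$. For Poisson weights, $\tau_\theta(k)=e^\theta$. For geometric weights, $\tau_\theta(k)=(k+1)e^\theta/(1-e^\theta)$ with $\theta<0$. Conditions (C1)–(C3) hold, so the moment estimator is optimal in one round throughout $1/n\ll\epsilon\ll1$.

The factor four in Theorem 2 is sharp. Take Poisson weights and $p$ uniform on $[0,Q]$. Let $x(t,b)$ equal $1$ if $t<Q/2\le b$, equal $0$ if $b<Q/2\le t$, and equal $1/2$ otherwise. As $Q\to\infty$, $D_x/D$ tends uniformly to $1$ on $[0,Q/2)$ and to $1/2$ on $[Q/2,Q]$. Since $D(t)\propto e^t$, the second interval contributes a vanishing fraction of $N_1$. Hence $N_2/N_1\to1/4$.

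### 4.2 Probit model

Let the edges be binary with $\mu=\Phi$, the standard normal distribution function, and let $\phi=\Phi'$. Then $V_1=V_0$, but $V_0/V_2$ is unbounded over $K$ and $p$.

To see this, put mass $Q^2\phi(Q)$ at $Q$, mass $\phi(Q)$ at $-Q$, and the rest at $0$. Mills' ratio gives
$$v(Q)\asymp D(Q)\asymp\phi(Q),\qquad \bar I(Q)\asymp Q\phi(Q),\qquad \bar I(-Q)\asymp Q^2\phi(Q),\qquad \bar I(0)\asymp1 .$$
Thus $V_0\ge cQ^2$ and $V_2=O(Q)$. Both constants are weakly continuous in the distribution on $[-Q,Q]$, so the same bounds hold for suitable positive densities. The moment estimator is therefore optimal in one round, yet a second round can beat it by any prescribed factor.

### 4.3 Rayleigh distribution

Let $f_\theta(a)=ae^{-\theta}\exp(-a^2e^{-\theta}/2)$ for $a>0$, and let $p$ be uniform on $[0,Q]$. Here $I\equiv1$, $\mu=\sqrt{\pi/2}\,e^{\theta/2}$ and $\sigma^2=(2-\pi/2)e^\theta$. The variable $\log a^2-\theta$ has a fixed law with variance $\pi^2/6$, so truncations of $g=\log a^2$ give $J\ge6/\pi^2$. Since $\theta$ is not a canonical parameter, Theorem 3 yields
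$$V_2=1<V_1\le\frac{\pi^2}6,\qquad\text{whereas}\qquad V_0=\Big(\frac4\pi-1\Big)Q\coth\frac Q4 .$$
The variance of the moment estimator grows linearly in $Q$, while the optimal one-round variance stays bounded.

## 5. DISCUSSION

We have found the optimal local risk on both sides of $\epsilon=n^{-1/2}$, with and without interaction. Inside the window $\epsilon\asymp n^{-1/2}$ we have the constant only for one round, in cases (a) and (b). The one-round constant for fixed $\epsilon$ and a general link also remains open.

Our results concern pure privacy and a fixed parameter range, whereas Luo and Qin allow the range to grow slowly. The constants $N_1$ and $N_2$ rely on the factorization of a local transcript over the vertices, and we make no claim about them for a trusted curator.

## 6. APPENDIX

### 6.1 Preliminaries

Conditions (C1) and (C2) are in force. Put $r=n^{-1/2}+(n\epsilon)^{-1}$, so that $r\to0$. Constants do not depend on $n$ or on the protocol. We write $O_*(x)$ for a variable whose $L^q$ norm is $O(x)$ for every $q<\infty$, uniformly in the vertex indices. For a random vector in $\mathbb R^n$, let $\|x\|_n=(E|x|^2/n)^{1/2}$.

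By (C1), for bounded $g$ the function $E_\theta g$ has the locally Lipschitz derivative $E_\theta(gs_\theta)$. If $g$ is $a$ truncated at a growing level, these derivatives converge locally uniformly to $E_\theta(as_\theta)=\mu'$, by the Cauchy–Schwarz inequality. Fix a truncation $g_0$ for which the derivative is positive on $K'+K'$.

#### 6.1.1 Expansions of the estimators

**Lemma 1.** *Let $g(a)=a$ or $g=g_0$, and let $\gamma(\theta)=E_\theta g$. Let $T_i=\sum_jg(a_{ij})+e_i$, with independent continuous or discrete Laplace noises of scale $O(1/\epsilon)$. Define $\tilde\alpha$ by (2.2) with $(\gamma,T)$ in place of $(\mu,\tilde d)$. Put $\delta=\tilde\alpha-\alpha$ and $\xi_i=T_i-\sum_j\gamma(\alpha_i+\alpha_j)$. Conditionally on $\alpha$, and uniformly in $\alpha\in K^n$:*

*(i) $\delta_i=O_*(r)$;*

*(ii) $\|\mathbf P\delta\|_n=o(r)$ for any matrix $\mathbf P=\mathbf P(\alpha)$ with entries $O(1/n)$;*

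*(iii) $\delta_i=\xi_i/\sum_j\gamma'(\alpha_i+\alpha_j)$, up to a vector of $\|\cdot\|_n$-norm $o(r)$;*

*(iv) if $n\epsilon/\log n\to\infty$, then $\tilde\alpha$ solves the moment equations with probability tending to one.*

*Proof.* Rosenthal's inequality gives $\xi_i=O_*(nr)$. Bounding row sums shows that the covariance matrix of $\xi$ has operator norm $O(n^2r^2)$.

Let $\rho_i=T_i-\sum_j\gamma(\tilde\alpha_i+\tilde\alpha_j)$. By optimality, $\rho_i\delta_i\ge0$, and $\rho_i=0$ unless $\tilde\alpha_i$ is an endpoint of $K'$. The mean value theorem gives
$$\sum_{j\ne i}\tilde v_{ij}(\delta_i+\delta_j)=\xi_i-\rho_i,\tag{6.1}$$
where the $\tilde v_{ij}$ are symmetric and lie between two positive constants.

Multiply (6.1) by $\delta_i$ and sum. Since $\sum_{i<j}(\delta_i+\delta_j)^2\ge(n-2)|\delta|^2$, we get $|\delta|\le C|\xi|/n$. Multiplying (6.1) by the sign of $\delta_i$ then gives
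$$|\delta_i|\le \frac Cn\Big(|\xi_i|+\sum_j|\delta_j|\Big)\le\frac Cn\big(|\xi_i|+n^{-1/2}|\xi|\big).$$
This proves (i). It also proves (iv), because in that case $\max_i|\xi_i|=o_p(n)$.

If $\rho_i\neq0$, then $|\delta_i|$ is bounded below. Hence $|\rho_i|\le C|\rho_i\delta_i|=O_*(nr^2)$. Let $\mathbf H$ have off-diagonal entries $\gamma'(\alpha_i+\alpha_j)$ and diagonal entries $H_{ii}=\sum_{j\ne i}H_{ij}$. Then (6.1) becomes $\mathbf H\delta=\xi+\eta$ with $\eta_i=O_*(nr^2)$, and $\|\mathbf H^{-1}\|_{\rm op}\le C/n$.

The Frobenius norm of $\mathbf P$ is bounded. Therefore $E|\mathbf P\mathbf H^{-1}\xi|^2=O(r^2)$ and $\|\mathbf P\mathbf H^{-1}\eta\|_n=O(r^2)$, which proves (ii). Taking $P_{ij}=H_{ij}/H_{ii}$ for $j\ne i$ and $P_{ii}=0$ proves (iii). ∎

**Lemma 2.** *Let $\tilde\alpha$ be as in Lemma 1. Let $z_{ij}=z_{ji}=O_*(1)$ be vectors of fixed dimension, independent for $i<j$ given $\alpha$, with conditional means $\boldsymbol\gamma(\alpha_i+\alpha_j)$, where $\boldsymbol\gamma'$ is Lipschitz on $K'+K'$. Let $c(t,b)$ be a smooth vector function such that*
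$$D_c(t)=\int c(t,b)^\top\boldsymbol\gamma'(t+b)p(b)\,db>0\quad\text{on }K,$$
*and extend $D_c$ by its endpoint values. Suppose that we observe*
$$W_i=\sum_jc(\tilde\alpha_i,\tilde\alpha_j)^\top z_{ij}+e_i',\qquad e_i'=O_*(nr).$$
*Set*
$$\hat\alpha_i=\tilde\alpha_i+\frac{W_i-\sum_jc(\tilde\alpha_i,\tilde\alpha_j)^\top\boldsymbol\gamma(\tilde\alpha_i+\tilde\alpha_j)}{nD_c(\tilde\alpha_i)}.$$
*Then, with $\bar z_{ij}=z_{ij}-\boldsymbol\gamma(\alpha_i+\alpha_j)$,*
$$\hat\alpha_i-\alpha_i=\frac{e_i'+\sum_jc(\alpha_i,\alpha_j)^\top\bar z_{ij}}{nD_c(\alpha_i)}$$
*up to a vector of $\|\cdot\|_n$-norm $o(r)$.*

*Proof.* Evaluate $c$ and its derivatives at $(\alpha_i,\alpha_j)$, and $\boldsymbol\gamma'$ at $\alpha_i+\alpha_j$. By Taylor expansion, the numerator in the definition of $\hat\alpha_i$ equals
$$e_i'+\sum_jc^\top\bar z_{ij}-\sum_jc^\top\boldsymbol\gamma'\,(\delta_i+\delta_j)+\delta_i\sum_j\partial_1c^\top\bar z_{ij}+(\Xi\delta)_i+O_*(nr^2),$$
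where $\Xi_{ij}=\partial_2c^\top\bar z_{ij}$ and $\Xi_{ii}=0$.

We have $\sum_jc^\top\boldsymbol\gamma'=nD_c(\alpha_i)+O_*(\sqrt n)$. By Lemma 1(ii), the third term is therefore $-nD_c(\alpha_i)\delta_i$ up to norm $o(nr)$. The fourth term is $O_*(\sqrt n\,r)$.

Only terms with at most three distinct indices contribute to $E\operatorname{tr}(\Xi\Xi^\top)^2$. Hence $E\|\Xi\|_{\rm op}^4=O(n^3)$ and $\|\Xi\delta\|_n=O(n^{3/4}r)$. Finally, $1/D_c(\tilde\alpha_i)$ is bounded and equals $1/D_c(\alpha_i)+O_*(r)$. ∎

#### 6.1.2 The information in one round

For the lower bounds, choose a vertex $i$ uniformly at random and put $U=\hat\alpha_i-\alpha_i$, so that $R(\hat\alpha)=EU^2$. We may project $\hat\alpha_i$ onto $K$. Arguing along subsequences, we may also assume $EU^2=O(r^2)$.

Write $E_t$ for expectation given $\alpha_i=t$. For $j\ne i$, put $b_j=\alpha_j$ and $a_j=a_{ij}$. Under $E_t$, the pairs $(b_j,a_j)$ are independent, with law $\mathbb P_t$ of density $p(b)f_{t+b}(a)$. Define
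$$S=\sum_js_{t+b_j}(a_j),\qquad \Delta=\sum_j\{a_j-\mu(t+b_j)\},\qquad Z=\frac{\Delta}{nD(t)}.$$

**Lemma 3.** *For every $w\in L^2(K)$,*
$$\int w(t)E_t(US)\,dt=\int w+o(\sqrt n\,r).$$

*Proof.* We have $\frac d{dt}E_tU=E_t(US)-1$. If $w$ is smooth and supported in the interior of $K$, the difference of the two integrals is $-\int w'E_tU\,dt=O(r)$. For general $w$, approximate in $L^2$ and use
$$\Big|\int wE_t(US)\,dt\Big|\le C\|w\|_2\sqrt n\,r$$
together with $\sqrt n\,r\ge1$. ∎

Let $\mathcal A_t\subset L^2(\mathbb P_t)$ consist of the sums $g(a)+u(b)$ of square integrable functions.

**Lemma 4.** *Fix $t\in K$.*

*(i) The space $\mathcal A_t$ is closed, and the projection $s^*$ of $s_{t+b}(a)$ onto it has squared norm $J(t)$.*

*(ii) Put $S^*=\sum_js^*(b_j,a_j)$. If $\epsilon\to0$, then*
$$E_t\big[\{E_t(S-S^*\mid i,Y)\}^2\big]=o(n),$$
*uniformly over one-round protocols that are $\epsilon$-private for arbitrary neighbors. The left side is always at most $n\bar I(t)$.*

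*Proof.* (i) Fix one member $f_*$ of the family and put
$$\Omega_\kappa=\{a:f_{t+b}(a)\ge\kappa f_*(a)\text{ for all }b\in K\}.$$
By positivity and continuity, $\Omega_\kappa\uparrow\Omega$ as $\kappa\downarrow0$. For $\nu(\Omega_\kappa)>0$, consider the functions
$$\varphi(b,a)=\chi(b)\psi(a)\frac{\kappa f_*(a)}{f_{t+b}(a)},\tag{6.2}$$
where $\chi$ and $\psi$ are bounded, $\psi$ vanishes off $\Omega_\kappa$, and $\int\chi p=\int\psi f_*\,d\nu=0$. Each is orthogonal to $\mathcal A_t$.

Conversely, let $F\in L^2(\mathbb P_t)$ be orthogonal to all of them. On $K\times\Omega_\kappa$, $F$ is square integrable for the product measure $p\otimes f_*$ and orthogonal to all products of centered functions. So $F=g(a)+u(b)$ there, with $u\in L^2(p)$ centered. The sets $\Omega_\kappa$ are nested, so $u$ does not depend on $\kappa$. Hence $F-u$ is a square integrable function of $a$ alone, and $F\in\mathcal A_t$.

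It follows that $\mathcal A_t$ is closed and that the functions (6.2) span a dense subspace of $\mathcal A_t^\perp$.

The score is orthogonal to functions of $b$. Its projection onto $\mathcal A_t$ is therefore its projection onto the closure of $\{g(a)-E_{t+b}g: g\text{ bounded}\}$. The squared norm of this projection is (3.1).

(ii) The map $\varphi\mapsto n^{-1/2}E_t\{\sum_j\varphi(b_j,a_j)\mid i,Y\}$ is an $L^2$ contraction on centered functions. This gives the last assertion. By density, it also suffices to prove, for fixed $i$ and $\varphi$ of the form (6.2), that
$$E_t\Big[\Big\{E_t\Big(\sum_j\varphi(b_j,a_j)\,\Big|\,Y\Big)\Big\}^2\Big]\le C_\varphi\, n\epsilon .\tag{6.3}$$

We introduce two families of auxiliary coins. First, given the parameters, the graph and $Y$, let the $B_j$ be independent Bernoulli variables with means $\kappa f_*(a_j)1\{a_j\in\Omega_\kappa\}/f_{t+b_j}(a_j)$. Given $B_j=1$, the variables $b_j$ and $a_j$ are independent. Their laws are $p$ and $\varrho$, where $\varrho$ is $f_*$ conditioned on $\Omega_\kappa$. By the tower property, we may replace $\varphi(b_j,a_j)$ in (6.3) by $B_j\chi(b_j)\psi(a_j)$.

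Second, fix $a_*\in\Omega$. For $j\ne i$, privacy implies that the law of the message $Y_j$ dominates $e^{-\epsilon}$ times its law with $a_j$ replaced by $a_*$. We may therefore generate $Y_j$ using an independent coin $B_j'$ of mean $1-e^{-\epsilon}$, in such a way that $a_j$ is consulted only if $B_j'=1$.

The sum $\sum_jB_j'B_j\chi(b_j)\psi(a_j)$ has independent centered terms, and its second moment is $O(n\epsilon)$. The remaining indices form the set $\mathcal H=\{j:B_j=1,\ B_j'=0\}$.

Let $\mathcal G$ be generated by all the coins and by $(a_j)_{j\notin\mathcal H}$. Given $\mathcal G$, the pair $((a_j)_{j\in\mathcal H},Y_i)$ is independent of the collection formed by $b$, the edges not incident to $i$, and the messages $Y_j$ with $j\neq i$. Consequently
$$E_t\Big\{\sum_{j\in\mathcal H}\chi(b_j)\psi(a_j)\,\Big|\,\mathcal G,b,Y\Big\}=\sum_{j\in\mathcal H}\chi(b_j)\,E_t\{\psi(a_j)\mid\mathcal G,Y_i\}.$$

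For $j\in\mathcal H$, the law of $a_j$ given $\mathcal G$, $Y_i$ and the rest of row $i$ has a density in $[e^{-\epsilon},e^\epsilon]$ with respect to $\varrho$. Since $\int\psi\,d\varrho=0$, each conditional expectation on the right is $O(\epsilon)$. Given $(\mathcal G,Y_i)$, the variables $\chi(b_j)$, $j\in\mathcal H$, are independent and centered. The right side thus has second moment $O(n\epsilon^2)$, and (6.3) follows. ∎

#### 6.1.3 The noise forced by privacy

In this subsection we assume (C3), unit neighbors and $\epsilon\le1$. The number of rounds is arbitrary.

There are countably many rows, so each message has a conditional density with respect to a kernel that does not depend on the row. Grouping these densities by vertex gives the transcript density
$$\prod_iq_i(y\mid\text{row }i).$$
Any two graphs are joined by a chain of neighbors. Hence all transcript laws have the same null sets. Off one such set, every factor is positive and the privacy inequalities hold pointwise.

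Let $\lambda_{ij}$ be the change in $\log q_i$ when $a_{ij}$ is raised by one. Then $|\lambda_{ij}+\lambda_{ji}|\le\epsilon$. For fixed $y$ and $k$, take the smallest closed interval containing the values of $\lambda_{ij}$ over all rows $i$ with $a_{ij}=k$. Call its midpoint $m_{ij}(k,y)$ and its half-length $h_{ij}(k,y)$. At the top level of a finite $\Omega$, where $\tau=0$, set $\lambda=m=h=0$.

Rows $i$ and $j$ share only $a_{ij}$, so their other entries can be varied separately. The sum of the two intervals therefore lies in $[-\epsilon,\epsilon]$, and
$$h_{ij}(k,y)+h_{ji}(k,y)\le\epsilon.\tag{6.4}$$

**Lemma 5.** *Conditionally on the graph, $E|m_{ij}(a_{ij},Y)|\le C\epsilon$. For any real numbers $x_j$,*
$$E\Big|\sum_{j\ne i}x_j\lambda_{ji}\Big|\le C\epsilon\Big(\sum_jx_j^2\Big)^{1/2}+C\epsilon^2\sum_j|x_j| .$$

*Proof.* Order the messages by round and then by vertex. Let $\ell^j_u$ be the conditional likelihood ratio of message $u$ when $a_{ij}$ is raised by one. The partial products of the $\ell_u^j$ form a martingale with values in $[e^{-\epsilon},e^\epsilon]$. Hence $|\log\ell_u^j|\le2\epsilon$ and $E\sum_u(\ell_u^j-1)^2\le C\epsilon^2$.

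It follows that $\lambda_{ji}$ is the sum of $\ell^j_u-1$ over the messages of vertex $j$, up to $O(\epsilon^2)$ in $L^1$. This sum has second moment $O(\epsilon^2)$. For different $j$, the sums consist of martingale differences at disjoint times, so they are orthogonal. This proves the second claim.

The same argument gives $E|\lambda_{ij}|\le C\epsilon$. Since $|m_{ij}-\lambda_{ij}|\le\epsilon$, the first claim follows. ∎

**Lemma 6.** *Suppose that a random variable $X$ and real numbers $c_+,c_-$ satisfy*
$$EG'(X)\le c_+E\max\{G(X),0\}+c_-E\max\{-G(X),0\}$$
*for $G(x)=\Phi((x-z)/\eta)$ and $G(x)=\Phi((x-z)/\eta)-1$, for all rational $z$ and rational $\eta>0$. Then $c_\pm>0$ and $EX^2\ge8/(c_++c_-)^2$.*

*Proof.* Let $F$ be the distribution function of $X$ plus an independent $N(0,\eta^2)$ variable. The hypothesis and continuity give $0<F'\le\min\{c_+(1-F),\,c_-F\}$. Thus $c_\pm>0$ and, for $u<1/2$,
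$$F^{-1}(1-u)-F^{-1}(u)\ge(c_+^{-1}+c_-^{-1})\log\frac1{2u}.$$
Using $x^2+y^2\ge(x-y)^2/2$ and $\int_0^{1/2}\log^2(2u)\,du=1$, we obtain
$$EX^2+\eta^2\ge\tfrac12(c_+^{-1}+c_-^{-1})^2\ge\frac8{(c_++c_-)^2}.$$
Let $\eta\to0$. ∎

**Lemma 7.** *Let $n\epsilon\to\infty$, $\epsilon\sqrt n=O(1)$ and $EU^2=O(r^2)$. Put $X=n\epsilon(U-Z)$. Then $\liminf EX^2\ge N_2$. For one-round protocols, $\liminf EX^2\ge N_1$.*

*Proof.* Write $\tau_j=\tau_{t+b_j}(a_j)$ and
$$M=\frac1{n\epsilon}\sum_j\tau_jm_{ij}(a_j,Y),\qquad\Lambda=\frac1{n\epsilon}\sum_j\tau_jh_{ij}(a_j,Y).$$
The variables $M$, $\Lambda$ and $X$ are bounded in $L^1$. Pass to a subsequence along which $EX^2$ tends to its lower limit and $(\alpha_i,M,\Lambda,X)$ converges in law to $(T,M_0,\Lambda_0,X_0)$.

*Step 1: a differential inequality.* Let $w\ge0$ be smooth, with compact support in $\operatorname{int}K\times\mathbb R^2$. Let $G$ be one of the functions in Lemma 6, and put $\Psi=w(t,M,\Lambda)G(X)$. Let $\Psi^j$ be the value of $\Psi$ when $a_j$ is raised by one and the transcript is kept fixed.

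Summation by parts gives
$$E_\theta(Fs_\theta)=E_\theta[\tau_\theta(a)\{F(a+1)-F(a)\}]$$
for bounded $F$. By truncation it also gives $E_\theta\tau_\theta=\mu'(\theta)$. Therefore
$$\frac d{dt}E_t\Psi=E_t\partial_t\Psi+E_t\sum_j\tau_j\big(\Psi^je^{\lambda_{ij}+\lambda_{ji}}-\Psi\big),\tag{6.5}$$
where $\partial_t$ keeps $a$, $b$ and $Y$ fixed. The left side integrates to zero over $K$. We estimate the right side uniformly in $t$.

By (C3), (6.4) and Lemma 5, $\partial_tM$ and $\partial_t\Lambda$ are $O(1)$ in $L^1$. Also
$$\partial_tX=\epsilon\Big\{\frac{\sum_j\mu'(t+b_j)}{D(t)}-n+\frac{\Delta D'(t)}{D(t)^2}\Big\}$$
is $O(\epsilon\sqrt n)$ in $L^1$. Thus the first term on the right of (6.5) is $O(1)$.

Raising $a_j$ changes $X$ by $-\epsilon/D(t)$ and changes only one summand of $M$ and of $\Lambda$. Given the graph and the parameters, the changes in $M$ and $\Lambda$ are $O((1+a_j)/n)$ in $L^1$. Here Lemma 5 is applied to both neighboring graphs, whose transcript laws agree within a factor $e^\epsilon$. Since $|\lambda_{ij}+\lambda_{ji}|\le\epsilon$,
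$$\Psi^je^{\lambda_{ij}+\lambda_{ji}}-\Psi=-\frac{\epsilon\,wG'(X)}{D(t)}+\Psi\lambda_{ij}+\Psi\lambda_{ji}+O\Big(\epsilon^2+\frac{1+a_j}n\Big)$$
in conditional $L^1$.

Multiply by $\tau_j$ and sum over $j$. The three main terms are controlled by
$$E_t\Big|\sum_j\tau_j-nD(t)\Big|=O(\sqrt n),\qquad \Psi\sum_j\tau_j\lambda_{ij}\le n\epsilon\,w\,\{MG(X)+\Lambda|G(X)|\},$$
$$E_t\Big|\sum_j\tau_j\lambda_{ji}\Big|=O(\epsilon\sqrt n+n\epsilon^2).$$
The second bound uses $|\lambda_{ij}-m_{ij}|\le h_{ij}$, and the third is Lemma 5.

All the errors are $O(1+\epsilon\sqrt n+n\epsilon^2)=o(n\epsilon)$. Integrate (6.5), divide by $n\epsilon$ and pass to the limit. The integrand is bounded and continuous in $(t,M,\Lambda,X)$, so
$$E\Big[\frac{w(T,M_0,\Lambda_0)}{p(T)}\big\{M_0G(X_0)+\Lambda_0|G(X_0)|-G'(X_0)\big\}\Big]\ge0 .$$

Now $w$ is arbitrary and there are countably many $G$. Hence the conditional law of $X_0$ given $(T,M_0,\Lambda_0)$ almost surely satisfies Lemma 6 with $c_\pm=\Lambda_0\pm M_0$. Fatou's lemma and Jensen's inequality give
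$$\liminf EX^2\ge E\frac2{\Lambda_0^2}\ge E\frac{2}{\{E(\Lambda_0\mid T)\}^2}.\tag{6.6}$$

*Step 2: any number of rounds.* For a uniformly chosen ordered pair $i\ne j$, put
$$x_n(t,b)=\frac{E\{\tau_{t+b}(a_{ij})h_{ij}(a_{ij},Y)\mid\alpha_i=t,\ \alpha_j=b\}}{\epsilon\,\mu'(t+b)}.$$
By (6.4), $x_n\in\mathcal X$. Also $E_t\Lambda\le D_{x_n}(t)$. The set $\mathcal X$ is closed, convex and bounded in $L^2(K^2)$, so a subsequence of $x_n$ converges weakly to some $x\in\mathcal X$. Testing against nonnegative continuous functions of $t$ gives $E(\Lambda_0\mid T)\le D_x(T)$. Thus (6.6) is at least $N_2$.

*Step 3: one round.* In this case $h_{ij}(k,Y)$ depends only on $Y_i$, and the messages are independent given the graph. So (6.4) also holds for the essential suprema $\bar h_{ij}(k)$, which are nonrandom. Hence $\sum_{i\ne j}\bar h_{ij}(k)\le n^2\epsilon/2$ for each $k$, and
$$E_t\Lambda\le\frac1{n^2\epsilon}\sum_k\sum_{i\ne j}\bar h_{ij}(k)\int\tau_{t+b}(k)f_{t+b}(k)p(b)\,db\le\frac{D(t)}2 .$$
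Therefore $E(\Lambda_0\mid T)\le D(T)/2$, and (6.6) is at least $N_1$. ∎

### 6.2 Proofs of the main results

*Proof of Theorem 1.* The release $\tilde d$ is an $\epsilon$-private one-round protocol, and
$$\operatorname{Var}e_i=\frac{2e^{-\epsilon/2}}{(1-e^{-\epsilon/2})^2}\sim\frac8{\epsilon^2}.$$
By Lemma 1(iii), the risk of $\tilde\alpha$ given $\alpha$ is
$$\frac1n\sum_i\frac{\sum_j\sigma^2(\alpha_i+\alpha_j)+8/\epsilon^2}{\{\sum_j\mu'(\alpha_i+\alpha_j)\}^2}+o(r^2),\tag{6.7}$$
uniformly on $K^n$. The law of large numbers gives (3.3).

For the lower bound, pass to a subsequence along which $\epsilon\sqrt n$ converges in $[0,\infty]$. We have $EZ^2\sim V_0/n$. We claim that
$$E\{Z(U-Z)\}=o(r^2).\tag{6.8}$$
In case (c), this follows from the Cauchy–Schwarz inequality.

In cases (a) and (b), $S^*=D(t)\Delta/v(t)$. In case (a) this holds because every function of a binary weight is affine. In case (b) it holds because $S=\Delta$ and $D=v$. With $w=pv/D^2$, it follows that
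$$E(UZ)=\frac1n\int w(t)E_t(US^*)\,dt.$$
In case (b), $S^*=S$. In case (a), replacing $S^*$ by $S$ changes the integral by $o(\sqrt n\,r)$, by Lemma 4(ii), the Cauchy–Schwarz inequality and dominated convergence. Lemma 3 then gives $E(UZ)=V_0/n+o(r/\sqrt n)$, which proves (6.8).

Consequently
$$EU^2=\frac{V_0}n+E(U-Z)^2+o(r^2).$$
If $\epsilon\sqrt n\to\infty$, the term $N_1/(n\epsilon)^2$ is negligible and we discard $E(U-Z)^2$. Otherwise we apply Lemma 7. In either case $R_n^{(1)}\sim R(\tilde\alpha)$.

Finally, up to $o(r^2)$, expression (6.7) is the right side of (3.3) with $p$ replaced by the empirical distribution of $\alpha$. The constants $V_0$ and $N_1$ are bounded and weakly continuous in this distribution, and positive continuous densities are weakly dense. Along our subsequence, a fixed $p$ therefore brings (3.3) within an arbitrarily small relative error of the maximum of (6.7). The average risk under $p$ is a lower bound for the maximum risk, which proves the minimax assertion. ∎

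*Proof of Theorem 2.* Here $n\epsilon Z\to0$ in $L^2$, so Lemma 7 gives the lower bound.

For the upper bound, take $x\in\mathcal X$ and $\eta\in(0,1)$. Replacing $x$ by $(1-\eta)x+\eta/2$ bounds $D_x$ away from zero and multiplies the objective by at most $(1-\eta)^{-2}$. Extend $x$ by $1/2$ outside $K^2$, and convolve it with a smooth kernel that is symmetric in its two arguments. This shows that the infimum $N_2$ is approached by smooth positive functions satisfying $x(t,b)+x(b,t)\le1$ on $\mathbb R^2$.

Fix such an $x$. In the first round, release noisy degrees with budget $\eta\epsilon$ and compute $\tilde\alpha$. In the second round, vertex $i$ releases $\sum_jx(\tilde\alpha_i,\tilde\alpha_j)a_{ij}$ plus Laplace noise of scale $1/\{(1-\eta)\epsilon\}$. Given the first round, these sums have joint $\ell_1$ sensitivity at most one, so the protocol is $\epsilon$-private. Lemma 2 with $z_{ij}=a_{ij}$ and $c=x$ gives
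$$(n\epsilon)^2R(\hat\alpha)\to\frac2{(1-\eta)^2}\int\frac p{D_x^2}.$$
Let $\eta\to0$ and minimize over $x$.

The inequality $D_x\le D$ gives $N_2\ge N_1/4$, and $x\equiv1/2$ gives $N_2\le N_1$. If $D$ is constant, then $\int D_xp\le D/2$, and Jensen's inequality gives $N_2=N_1$. Otherwise take $x(t,b)=1/2+\eta\{D(t)^{-3}-D(b)^{-3}\}$ for small $\eta$. The derivative of the objective at $\eta=0$ is
$$-16\iint\mu'(t+b)\{D(t)^{-3}-D(b)^{-3}\}^2p(t)p(b)\,dt\,db<0 ,$$
so $N_2<N_1$. ∎

*Proof of Theorem 3.* Now $r\sim n^{-1/2}$. By Lemma 4(i), $D^2/v\le J\le\bar I$, so $J$ lies between two positive constants.

For one-round protocols, Lemma 4 gives
$$|E_t(US)|\le\{\sqrt{J(t)}+\kappa_n(t)\}(nE_tU^2)^{1/2},$$
where $\kappa_n$ is bounded and tends to zero pointwise. Apply Lemma 3 with $w=p/J$ and then the Cauchy–Schwarz inequality. This gives
$$V_1+o(1)\le\{V_1+o(1)\}^{1/2}(nEU^2)^{1/2},$$
so $\liminf nR_n^{(1)}\ge V_1$. For any estimator, private or not, $E_tS^2\le n\bar I(t)$. The same argument with $w=p/\bar I$ gives the lower bound $V_2$.

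For the upper bounds, list $g_0$ followed by the indicators of the half-lines with rational endpoints. Delete any function that is $\nu$-a.e. a linear combination of $1$ and its predecessors. Let $\mathbf g$ be an initial segment of this list, with mean $\boldsymbol\gamma(\theta)$ and covariance $\Sigma(\theta)$. The matrix $\Sigma(\theta)$ is continuous and positive definite.

Since $\mathbf g$ is bounded, Laplace noise of scale $C/\epsilon=o(\sqrt n)$ makes each protocol below $\epsilon$-private for arbitrary neighbors. In both protocols, $\tilde\alpha$ is computed from the sums of $g_0$ as in Lemma 1. With $z_{ij}=\mathbf g(a_{ij})$, Lemma 2 yields
$$nR(\hat\alpha)\to\int\frac{\int c(t,b)^\top\Sigma(t+b)c(t,b)p(b)\,db}{D_c(t)^2}\,p(t)\,dt .\tag{6.9}$$
The limit is continuous in $c$ for the uniform norm. The continuous functions $c$ chosen below may therefore be approximated by polynomials in the same arguments.

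In the one-round protocol, vertex $i$ releases $\sum_j\mathbf g(a_{ij})$ with noise. The analyst can then form $W_i$ for any $c$ that depends only on $t$. Take
$$c(t)=\Big\{\int\Sigma(t+b)p(b)\,db\Big\}^{-1}\int\boldsymbol\gamma'(t+b)p(b)\,db .$$
Then (6.9) equals $\int p/J_{\mathbf g}$, where $J_{\mathbf g}$ is (3.1) restricted to the span of $\mathbf g$. Together with the constants, our list spans a dense subspace of $L^2$ for every probability measure dominated by $\nu$. So $J_{\mathbf g}\uparrow J$ as the segment grows, and $J_{\mathbf g}\ge J_{g_0}$ is bounded away from zero. Hence $\limsup nR_n^{(1)}\le V_1$.

In the two-round protocol, the first round provides $\tilde\alpha$. In the second round, vertex $i$ releases $W_i$ with $c(t,b)=\Sigma(t+b)^{-1}\boldsymbol\gamma'(t+b)$. By the same density argument, $\boldsymbol\gamma'^\top\Sigma^{-1}\boldsymbol\gamma'\uparrow I$. Thus (6.9) decreases to $V_2$.

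It remains to characterize equality. By Lemma 4(i), $V_1=V_2$ if and only if $s_{t+b}(a)\in\mathcal A_t$ for almost every $t$. Suppose so, and take a countable dense set of such $t$. For almost every $(a,a')$, the continuous function $\theta\mapsto s_\theta(a)-s_\theta(a')$ is constant on each interval $t+K$, and hence on $K+K$. Fixing $a'$ and integrating in $\theta$ gives $f_\theta(a)\propto h(a)e^{\theta g(a)}$. Conversely, the score of such a family is additive. ∎

*Proof of Proposition 1.* Release noisy degrees with budget $\epsilon/2$. In the same round, let the endpoint of each edge with the smaller index release that edge by randomized response, with budget $\epsilon/2$. Rescale the response to a variable $a^\circ_{ij}$ whose mean given the graph is $a_{ij}$. Its conditional variance is a constant $\kappa=\kappa(\epsilon)$.

Apply Lemma 2 with $z_{ij}=(a_{ij},a^\circ_{ij})^\top$ and $c=(1,\eta w)^\top$, where
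$$w(t,b)=\frac{\mu'(t+b)}{D(t)}-\frac{\sigma^2(t+b)}{v(t)}$$
is approximated by polynomials as before. The analyst can form $W_i$ from the messages. The limit (6.9) becomes
$$\int\frac{\int\{(1+\eta w)^2\sigma^2(t+b)+\kappa\eta^2w^2\}p(b)\,db}{\{\int(1+\eta w)\mu'(t+b)p(b)\,db\}^2}\,p(t)\,dt .$$
At $\eta=0$ this equals $V_0$, and its derivative is
$$-2\iint \frac{v(t)}{D(t)^{2}}\,w(t,b)^2p(t)p(b)\,dt\,db.$$
The derivative vanishes only if $\mu'/\sigma^2=(\log\{\mu/(1-\mu)\})'$ is constant on $K+K$, which is excluded. A small $\eta>0$ therefore gives a limit below $V_0$. ∎

## REFERENCES

AMARI, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. *Annals of the Institute of Statistical Mathematics* **41** 623–648.

CAI, T. T., CHAKRABORTY, A. and WANG, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.

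CAI, T. T., WANG, Y. and ZHANG, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

CHANG, J., HU, Q., KOLACZYK, E. D., YAO, Q. and YI, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *The Annals of Statistics* **52** 708–728.

CHEN, X. and PENG, P. (2026). The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

DWORK, C., MCSHERRY, F., NISSIM, K. and SMITH, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography Conference* 265–284.

EDEN, T., LIU, Q. C., RASKHODNIKOVA, S. and SMITH, A. (2023). Triangle counting with local edge differential privacy. In *ICALP 2023*.

FAN, Y., ZHANG, H. and YAN, T. (2020). Asymptotic theory for differentially private generalized β-models with parameters increasing. *Statistics and Its Interface* **13** 385–398.

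GHOSH, A., ROUGHGARDEN, T. and SUNDARARAJAN, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing* **41** 1673–1693.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HADAR, U., LIU, J., POLYANSKIY, Y. and SHAYEVITZ, O. (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

HAJEK, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory* **36** 1398–1414.

HAN, T. S. and AMARI, S. (1998). Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory* **44** 2300–2324.

IMOLA, J., MURAKAMI, T. and CHAUDHURI, K. (2021). Locally differentially private analysis of graph statistics. In *30th USENIX Security Symposium*.

KARWA, V. and SLAVKOVIĆ, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *The Annals of Statistics* **44** 87–112.

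LUO, J. and QIN, H. (2022). Asymptotic in a class of network models with a difference private degree sequence. *Statistics and Its Interface* **15** 383–397.

MANDAL, B. and NANDY, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

YAN, T., QIN, H. and WANG, H. (2016). Asymptotics in undirected random graph models parameterized by the strengths of vertices. *Statistica Sinica* **26** 273–293.
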